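\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,times}
\numberwithin{equation}{section}
\def\T{^\top}
\def\tr{\operatorname{tr}}
\def\done{\hfill$\Box$\medskip}
\begin{document}

\noindent{\Large \bf \textsf{Necessary and Sufficient Conditions for\\ Least Product Relative Error Inference}}

\vspace{0.3in}

We determine when plug-in inference from the least product relative error estimator is valid. The observations are independent and identically distributed, the dimension is fixed, the covariates have more than two moments and the score is nondegenerate. Nothing is assumed about the moments of the error, which may depend on the covariates. The fitted values are uniformly consistent and the estimator is asymptotically normal, with a ratio-consistent plug-in variance, if and only if the score is centered and lies in the generalized domain of attraction of the normal law. This condition is already forced by uniformly consistent fitted values together with at least nominal asymptotic coverage, at every level and uniformly over contrasts. When the covariates take finitely many values, such coverage alone forces it. An example shows that two moments of the covariates are not enough.

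\vspace{0.2in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

For a positive response, the size of an error is often best judged relative to the size of the response (Park \& Stefanski, 1998; Chen et al., 2010). The usual setting is the multiplicative model
\begin{equation}\label{model}
Y_i=\exp(X_i\T\beta_0)\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
in which the $(X_i,\epsilon_i)$ are independent copies of $(X,\epsilon)\in R^p\times(0,\infty)$. Here $p$ is fixed, and an intercept is allowed but not required. The least product relative error (LPRE) estimator $\hat\beta_n$ of Chen, Lin, Wang \& Ying (2013) minimizes
\begin{equation}\label{crit}
\sum_{i=1}^n\{Y_i\exp(-X_i\T\beta)+Y_i^{-1}\exp(X_i\T\beta)-2\}.
\end{equation}
Their main result, Theorem 3, gives asymptotic normality of $\sqrt n(\hat\beta_n-\beta_0)$ and consistency of the plug-in sandwich variance. It requires a nonsingular design, $E(\epsilon|X)=E(1/\epsilon|X)$ and
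\begin{equation}\label{old}
E\{(\epsilon+1/\epsilon)^2\exp(\delta\|X\|)\}<\infty\quad\mbox{for some }\delta>0.
\end{equation}
Later LPRE theory, such as Wang, Zhang \& Sun (2022), retains a finite variance for the score $\xi=X(\epsilon-1/\epsilon)$, as do the standard normality theorems for convex criteria (Niemiro, 1992; Hjort \& Pollard, 1993). All of these conditions are only sufficient.

For the sample mean the exact condition is known. Gin\'e, G\"otze \& Mason (1997) showed that Student's statistic is asymptotically standard normal precisely for centered laws in the normal domain of attraction, and Li et al.\ (2026) treat independent triangular arrays. For vectors, the relevant class is the generalized domain of attraction of Hahn \& Klass (1980). Its sufficiency was studied by Maller (1993) and Vu, Maller \& Klass (1996). Its necessity was proved by Gin\'e \& G\"otze (2004) under symmetry and by Wang \& Zhou (2026) in general.

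These converses apply to $\hat\beta_n$ only after it has been linearized, and the usual linearization needs the very moments that a converse has to produce. If $E(\epsilon+1/\epsilon)=\infty$, the expected criterion is infinite everywhere. The estimator can still be consistent, but the averaged Hessian may diverge at different rates in different directions. This paper obtains the exact condition with no prior moment assumption on the error. Compared with Theorem 3 of Chen et al.\ (2013), for a nondegenerate score, the exponential moment of $X$ is reduced to any moment of order above two, the score may have infinite variance, and the resulting condition is necessary. The converse does not assume a normal limit. It uses only consistency of the fitted values and coverage that is at least nominal, at every level and uniformly over contrasts.

Section 2 gives the characterization, its proof and a version for tests of linear hypotheses. Section 3 removes the consistency requirement for covariates with finitely many values. Two examples are presented in Section 4, and Section 5 discusses what remains open.

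\section{Validity of plug-in inference}

Write $\theta=\hat\beta_n-\beta_0$, $t_i=X_i\T\theta$ and
$$c_i(t)=\epsilon_ie^{-t}+\epsilon_i^{-1}e^{t},\qquad d_i(t)=\epsilon_ie^{-t}-\epsilon_i^{-1}e^{t}.$$
The values at $t=0$ are denoted by $c_i,d_i$, and those at $t=t_i$ by $\hat c_i,\hat d_i$. The subscript is dropped for a generic observation. Since $d_i'(t)=-c_i(t)$, $c_i'(t)=-d_i(t)$ and $c_i(t)^2=d_i(t)^2+4$,
\begin{equation}\label{elem}
\begin{gathered}
e^{-|t|}c_i\le c_i(t)\le e^{|t|}c_i,\qquad |d_i(t)-d_i|\le c_i|t|e^{|t|},\\
|tc_i(t)+d_i(t)-d_i|\le c_it^2e^{|t|}.
\end{gathered}
\end{equation}
Put $\xi_i=X_id_i$ and $\hat\xi_i=X_i\hat d_i$, so that the estimating equation is $\sum\hat\xi_i=0$. Let
$$S=\sum_{i=1}^n\xi_i,\qquad C=\sum_{i=1}^n\xi_i\xi_i\T,\qquad J=\sum_{i=1}^nc_iX_iX_i\T,$$
and define $\hat C,\hat J$ in the same way from $\hat\xi_i,\hat c_i$. With $\hat D=\hat J/n$ and $\hat V=\hat C/n$, the plug-in variance is $\hat\Sigma=\hat D^{-1}\hat V\hat D^{-1}$. The studentized contrast and the self-normalized score are
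$$T_n(a)=\frac{\sqrt n\,a\T\theta}{(a\T\hat\Sigma a)^{1/2}},\qquad T_n^0(b)=\frac{b\T S}{(b\T Cb)^{1/2}}.$$
A statistic that is undefined because of a singular matrix or a zero denominator is set to $\infty$. The letter $K$ denotes constants that do not depend on $n$.

\subsection{Estimation}

Two standing conditions are used.

Condition A1. $E\|X\|^q<\infty$ for some $q>2$.

Condition A2. $P(b\T\xi=0)<1$ for every $b\ne0$.

Condition A1 involves only the covariates, and Section 4.2 shows that $q=2$ cannot be allowed. Condition A2 says that there is noise in every direction. It makes $C$ and $\sum X_iX_i\T$ nonsingular with probability tending to one, and then $\hat\beta_n$ exists and is unique (Chen et al., 2013, Theorem 1). Neither condition restricts the tails of $\epsilon$.

For a random vector $Z$ with $P(b\T Z=0)<1$ for all $b\neq0$, let $g(b)=E\min\{(b\T Z)^2,1\}$. We say that $Z$ has {\it Property L} if
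\begin{equation}\label{L}
P(|b\T Z|>1)=o\{g(b)\}\qquad\mbox{as } b\to0 .
\end{equation}
For centered $Z$, this is the criterion of Hahn \& Klass (1980) for membership in the generalized domain of attraction of the normal law.

The fitted values are called {\it uniformly consistent} if
\begin{equation}\label{fit}
\tau_n\equiv\max_{i\le n}|X_i\T(\hat\beta_n-\beta_0)|\to0\quad\mbox{in probability},
\end{equation}
that is, if their largest relative error vanishes. For bounded $X$ this is ordinary consistency of $\hat\beta_n$. The plug-in confidence intervals are called {\it valid} if, with $z_{\alpha/2}$ the upper normal quantile,
\begin{equation}\label{cover}
\liminf_{n\to\infty}\ \inf_{a\ne0}P\{|T_n(a)|\le z_{\alpha/2}\}\ge1-\alpha\qquad\mbox{for every }\alpha\in(0,1).
\end{equation}

{\bf Theorem 1.} {\it Under Conditions A1 and A2, the following statements are equivalent.
\begin{itemize}
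\item[(i)] The score $\xi$ has Property L and $E\xi=0$.
\item[(ii)] The fitted values are uniformly consistent, and there are nonrandom positive definite matrices $\Sigma_n$ such that $\sqrt n\,\Sigma_n^{-1/2}(\hat\beta_n-\beta_0)\to N(0,I)$ in distribution and $\Sigma_n^{-1/2}\hat\Sigma\Sigma_n^{-1/2}\to I$ in probability.
\item[(iii)] The fitted values are uniformly consistent and the plug-in confidence intervals are valid.
\end{itemize}}

{\it Remark 1.} Suppose that $E\xi=0$ and that $V=E\xi\xi\T$ is finite and nonsingular. Then $P(|b\T\xi|>1)=o(\|b\|^2)$ and (i) holds. One can take $\Sigma_n=D^{-1}VD^{-1}$, where $D=E(cXX\T)$. This gives the conclusion of Chen et al.\ (2013, Theorem 3) without (\ref{old}).

{\it Remark 2.} By the implication from (iii) to (ii), a fit satisfying (\ref{fit}) and (\ref{cover}) has exactly nominal limiting coverage. Heavy tails cannot make its intervals conservative at one level unless coverage fails at some level.

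The proof of necessity has three stages. Consistency alone shows that $J$ has a nonrandom equivalent, even if $D$ is infinite. A crude linearization in the norm of $J$, combined with coverage, then shows that $\xi$ has all moments of order below two. These moments permit a second linearization that is accurate in every direction.

\subsection{Self-normalized sums}

The first lemma is essentially contained in Hahn \& Klass (1980) and Maller (1993). We prove it in the form needed here.

{\bf Lemma 1.} {\it Let $Z_i$ be independent copies of $Z$, where $P(b\T Z=0)<1$ for all $b\neq0$.

(a) If $Z$ has Property L, then $E\|Z\|^r<\infty$ for $0<r<2$, and there are nonrandom positive definite $B_n$ with
$$B_n^{-1/2}\sum_{i\le n} Z_iZ_i\T B_n^{-1/2}=I+o_p(1),\qquad \max_{i\le n}Z_i\T B_n^{-1}Z_i=o_p(1).$$
If also $EZ=0$, then $B_n^{-1/2}\sum_{i\le n} Z_i\to N(0,I)$.

(b) If Property L fails, there are $\eta>0$ and, along a subsequence, vectors $b_n\to0$ with $ng(b_n)\le1/4$ and $nP(|b_n\T Z|>1)\ge\eta$. For these vectors, $\max_i(b_n\T Z_i)^2/\sum_i(b_n\T Z_i)^2$ does not tend to zero in probability.}

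{\it Proof.} (a) The function $g$ is continuous, positive off the origin and nondecreasing along rays. Hence the sets $\{b:ng(b)\le1\}$ are, for large $n$, compact neighborhoods of $0$ that shrink to $\{0\}$. Choose $b_1,\dots,b_p$ in this set with the largest absolute determinant. By Cramer's rule, every member of the set has coefficients in $[-1,1]$ in this basis. Let $U=MZ$ have coordinates $U_j=b_j\T Z$. For a unit vector $a$, the point $2\sqrt p\sum a_jb_j$ lies outside the set, so $nE\min\{(a\T U)^2,1\}\ge1/(4p)$.

Applying (\ref{L}) to $b_j/\eta$ gives $nP(\|U\|>\eta)\to0$ for each $\eta>0$. The eigenvalues of $\Lambda_n=nE\{UU\T 1(\|U\|\le1)\}$ therefore lie between $1/(4p)-o(1)$ and $p$, and $nE\{\|U\|^41(\|U\|\le1)\}\to0$. Chebyshev's inequality gives the displayed limits with $B_n=M^{-1}\Lambda_n(M^{-1})\T$.

Let $G(x)=E\min(U_j^2,x^2)$. By (\ref{L}) there is $\delta_n\to0$ such that $G'(x)=2xP(|U_j|>x)\le2\delta_nG(x)/x$ for almost all $x\ge1$. Since $G(1)\le1/n$, integration gives
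$$nP(|U_j|>x)\le\delta_nx^{2\delta_n-2},\qquad x\ge1 .$$
This proves the moment assertion and shows that $nE\{\|U\|1(\|U\|>1)\}\to0$. If $EZ=0$, the truncated means are thus negligible, and Lindeberg's theorem applies.

(b) Take $b\to0$ along which the ratio in (\ref{L}) is bounded below, and set $n=\lfloor1/\{4g(b)\}\rfloor$. By Markov's inequality applied to the truncated squares, any $n-1$ of the $(b\T Z_i)^2$ sum to less than one with probability at least $3/4$. So with probability at least $3\eta/4$, one square exceeds one and the others sum to less than one. \done

Call a sequence of statistics $T_n$ {\it dominated} if $\limsup P(T_n^2>x)\le P(\chi_1^2>x)$ for all $x>0$. Domination implies tightness and is unaffected by adding $o_p(1)$. Condition (\ref{cover}) says that $T_n(a_n)$ is dominated for every nonrandom sequence $a_n\neq0$.

With a normal limit in place of domination, the next lemma is known from Gin\'e et al.\ (1997) for a fixed law and from Li et al.\ (2026) for arrays. The idea of comparing second and fourth moments is taken from the former paper.

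{\bf Lemma 2.} {\it For $n$ in an infinite set of integers, let $z_1,\dots,z_n$ be independent with a common law that may depend on $n$. If $T=\sum z_i/(\sum z_i^2)^{1/2}$ is dominated, then $\max z_i^2/\sum z_i^2\to0$ in probability.}

{\it Proof. Step 1: truncated means.} By our convention $P(\sum z_i^2>0)\to1$, so $nP(z_1\ne0)\to\infty$. Since the $\chi_1^2$ law is continuous,
$$\delta_n=\sup_{x\ge0}\{P(T^2\ge x)-P(\chi_1^2\ge x)\}\to0 .$$
Choose $\kappa=\kappa_n\to\infty$ with $\kappa\le nP(z_1\ne0)/2$ and $\delta_n\le e^{-2\kappa}/4$. Put
$$v(\lambda)=nE\min(\lambda^2z_1^2,1),\qquad \mu(\lambda)=nE\{\lambda z_11(|\lambda z_1|\le1)\},$$
and rescale the $z_i$ so that $v(1)=\kappa$. Then $\lambda^2\kappa\le v(\lambda)\le\kappa\le n/2$ for $0<\lambda\le1$.

Fix such a $\lambda$. The event $\max|\lambda z_i|\le1$ has probability at least $(1-v/n)^n\ge e^{-2v}$. Given this event, $\sum\lambda z_i$ has mean at least $|\mu|$ in absolute value, and $E\sum\lambda^2z_i^2\le2v$. So with conditional probability at least $1/2$, both $|\sum\lambda z_i|\ge|\mu|-\sqrt{8v}$ and $\sum\lambda^2z_i^2\le8v$. In that case
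$$T^2\ge2\Big|\sum\lambda z_i\Big|-\sum\lambda^2z_i^2\ge x\equiv2|\mu|-2\sqrt{8v}-8v .$$
Hence $e^{-2v}/2\le\delta_n+e^{-x/2}$, and $x\le4v+2\log4$. We have shown that
\begin{equation}\label{drift}
|\mu(\lambda)|\le K\{1+v(\lambda)\},\qquad0<\lambda\le1 .
\end{equation}

{\it Step 2: uniform integrability.} Let $A_k=1+\sum_{i\le k}z_i^2$ and $R_k=(\sum_{i\le k}z_i)^2/A_k\le k$. For $k\in\{n-2,n-1\}$, let $E_k$ be expectation given $z_1,\dots,z_k$, and set
$$s=A_k^{-1/2}\sum_{i\le k}z_i,\quad u=A_k^{-1/2}z_{k+1},\quad w=\frac1{1+u^2},\quad h=1-w,$$
$$\nu=nE_kh,\qquad M_1=nE_k(wu),\qquad M_3=nE_k(w^2u^3).$$
Take six disjoint blocks of size $m=\lfloor k/6\rfloor$ from $z_1,\dots,z_k$. Computing $A_k$ from one block only increases $\nu$. The six upper bounds so obtained are independent, and by exchangeability each has mean at most $n/(m+1)\le12$. Thus $E\nu^6\le12^6$. Also $\kappa/A_k\le v(A_k^{-1/2})\le2\nu$, so $EA_n^{-1}\to0$. As $|wu-u1(|u|\le1)|\le h$, (\ref{drift}) gives $|M_1|\le K(1+\nu)$.

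Direct calculation shows that
$$y\equiv\frac{z_{k+1}\sum_{i\le k+1}z_i}{A_{k+1}}=h+wus,\qquad \Delta\equiv R_{k+1}-R_k=h+2wus-hs^2 .$$
Since $w|u|\le\sqrt h$, we have $|y|\le2\sqrt{h(1+s^2)}$ and $|\Delta|\le2\sqrt h(1+s^2)$. With $k=n-1$, exchangeability and H\"older's inequality give
\begin{align*}
ER_n^3=nE\{y(s^2+\Delta)^2\}&\le E\{(\nu+|M_1s|)s^4\}+16E\{\nu(1+s^2)^{5/2}\}\\
&\le K\{E(1+R_{n-1})^3\}^{5/6}.
\end{align*}
The event $|u|\le1$ has conditional probability at least $1-\kappa/n\ge1/2$, and on it $R_k\le4R_{k+1}+2$. Hence $ER_k^3\le2E(4R_{k+1}+2)^3$. Therefore $ER_n^3\le K(1+ER_n^3)^{5/6}$, and the third moments of $R_n$, $R_{n-1}$ and $R_{n-2}$ are bounded.

{\it Step 3: the mean.} From now on $k=n-2$. Define $u',w'$ like $u,w$, with $z_n$ in place of $z_{n-1}$. Then
$$\frac{z_{n-1}z_n}{A_n}=\frac{uu'}{1+u^2+u'^2}=\sum_{j\ge0}(w^{j+1}u^{2j+1})(w'^{\,j+1}u'^{\,2j+1}).$$
The terms have a common sign and their sum is bounded, so they may be integrated separately. The conditional expectation of each is a square. Consequently
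$$ER_n\ge1-EA_n^{-1}+(1-1/n)(EM_1^2+EM_3^2).$$
Because $R_n\le T^2$, every subsequential limit law of $R_n$ is stochastically no larger than $\chi_1^2$. By Step 2 its mean is at least one, so it equals $\chi_1^2$. Thus $ER_n\to1$ and $EM_1^2+EM_3^2\to0$. The bound on $\Delta$ and $Eh\le1/(k+1)$ give $R_n-R_{n-1}=o_p(1)$. Hence $ER_{n-1}\to1$ and $ER_{n-1}^2\to3$.

{\it Step 4: the second moment.} The formulas for $y$ and $\Delta$ yield
$$yR_{n-1}=hR_{n-1}+2y^2-2h^2+wus^3-w^2u^3(3s+s^3).$$
Multiply by $n-1$ and take expectations. By exchangeability the left side becomes $ER_{n-1}^2$, while $(n-1)E(hR_{n-1})$ and $(n-1)Ey^2$ are each at most $ER_{n-1}$. The last two terms vanish in the limit, since $Es^6$ is bounded and $EM_1^2+EM_3^2\to0$. So
$$2(n-1)Eh^2\le3ER_{n-1}-ER_{n-1}^2+o(1)\to0 .$$
As $h\ge z_{n-1}^2/A_n$, we get $E\sum z_i^4/A_n^2\to0$. Since $A_n\to\infty$ in probability, the lemma follows. \done

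\subsection{Linearization}

We first show that consistency stabilizes the Hessian.

{\bf Lemma 3.} {\it Under A1, A2 and (\ref{fit}), there are nonrandom positive definite $G_n$ such that, with $\ell_i=c_iX_i\T G_n^{-1}X_i$,}
\begin{equation}\label{stable}
G_n^{-1/2}JG_n^{-1/2}=I+o_p(1),\quad\max_i\ell_i=o_p(1),\quad\sum_i\ell_i(e^{|t_i|}-1)=o_p(1).
\end{equation}

{\it Proof.} It suffices to show that $\sqrt cX$ has Property L. Lemma 1(a) then gives the first two relations, and the third follows from $\sum\ell_i=p+o_p(1)$ and (\ref{fit}).

Suppose that Property L fails. Take $b_n$ from Lemma 1(b), and call an observation large if $c(b_n\T X)^2>1$ and ordinary otherwise. The probability of being large is between $\eta/n$ and $1/(4n)$. Since $g(b)\ge\|b\|^2/K$ for $\|b\|\le1$, we have $\|b_n\|=O(n^{-1/2})$. By A1, $nP(|b_n\T X|>x)\to0$ for each $x>0$. Hence, conditionally on being large, $c\to\infty$ and $|d|/c\to1$ in probability.

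Draw independently $n$ observations conditioned to be ordinary and $p+1$ conditioned to be large. For a set $F$ of large ones, let $\theta_F$ be the estimation error from the ordinary observations together with $F$. Up to order, these data form a sample of size $n+|F|$ conditioned to have exactly $|F|$ large members. That event has probability bounded away from zero, so (\ref{fit}) holds for each of these fits on its own data.

Let $J_0$ be the sum of $c_iX_iX_i\T$ over the ordinary observations. It is nonsingular with probability tending to one, and $b_n\T J_0b_n=O_p(1)$. Put $\phi_F=J_0^{1/2}\theta_F$ and, for large observations, $u_i=J_0^{-1/2}\xi_i$. Subtracting the estimating equations for $F$ and for the empty set gives
$$\bar J_F(\theta_F-\theta_\emptyset)=\sum_{i\in F}X_id_i(X_i\T\theta_F),$$
where $\bar J_F$ is $J_0$ with each $c_i$ evaluated at an intermediate point. By (\ref{elem}), $J_0^{-1/2}\bar J_FJ_0^{-1/2}=I+o_p(1)$ and $d_i(X_i\T\theta_F)=d_i\{1+o_p(1)\}$ for $i\in F$. Therefore
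\begin{equation}\label{add}
\phi_F=\phi_\emptyset+\sum_{i\in F}u_i+o_p\Big(\sum_{i\in F}\|u_i\|\Big).
\end{equation}
By the Cauchy--Schwarz inequality, $\|u_i\|^2/|d_i|\ge|d_i|(b_n\T X_i)^2/(b_n\T J_0b_n)$, which is bounded away from zero in probability. Thus, for $i\in F$,
$$u_i\T\phi_F=d_iX_i\T\theta_F=o_p(\|u_i\|^2).$$
Use this for $F=\{i\}$ and $F=\{i,j\}$ and subtract. By (\ref{add}),
$$u_i\T u_j=o_p(\|u_i\|^2+\|u_i\|\|u_j\|).$$
The same holds with $i$ and $j$ exchanged, and the smaller bound gives $u_i\T u_j=o_p(\|u_i\|\|u_j\|)$. The Gram matrix of the $p+1$ unit vectors $u_i/\|u_i\|\in R^p$ thus tends to the identity. This is impossible, because it is singular. \done

The next lemma extracts moments from coverage.

{\bf Lemma 4.} {\it Assume A1, A2 and (\ref{stable}). If $T_n(G_n^{1/2}e)$ is dominated for every fixed unit vector $e$, then $E\|\xi\|^r<\infty$ for $0<r<2$, and $E\xi=0$.}

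{\it Proof. Step 1: no score dominates.} In this step only, replace $X_i$ by $G_n^{-1/2}X_i$ and $\theta$ by $G_n^{1/2}\theta$. The statistic in the hypothesis becomes $T_n(e)$, and $\ell_i=c_i\|X_i\|^2$. By (\ref{elem}) and (\ref{stable}), $\hat J=I+o_p(1)$ and $S=\sum(\xi_i-\hat\xi_i)=\{I+o_p(1)\}\theta$. Moreover,
$$\sum\|\hat\xi_i-\xi_i\|^2\le\|\theta\|^2\max_i(\ell_ie^{|t_i|})\sum_i\ell_ie^{|t_i|}=o_p(\|S\|^2).$$
Let $\rho_n^2=\tr C$. Uniformly in unit vectors $e$, the standard error of $e\T\theta$ is then
$$\Big\{\sum_i(e\T\hat J^{-1}\hat\xi_i)^2\Big\}^{1/2}=(e\T Ce)^{1/2}+o_p(\rho_n+\|S\|).$$
Tightness of $T_n(e)$ for the $p$ coordinate vectors gives $\|S\|\le O_p(\rho_n)+o_p(\|S\|)$, so $\|S\|=O_p(\rho_n)$.

The errors $o_p(\rho_n)$ need not be negligible in a given direction, so we randomize the direction. Let $e$ be uniform on the unit sphere and independent of the data. For any unit vector $v$ determined by the data, $(e\T v)^2$ has a fixed law with no mass at zero. Taking for $v$ a leading eigenvector of $C$ gives $e\T Ce\ge(e\T v)^2\rho_n^2/p$. It follows that $T_n(e)-T_n^0(e)\to0$ in the joint probability.

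Every subsequence has a further one along which this convergence holds, in probability, for almost every fixed $e$. For such $e$, $T_n^0(e)$ is dominated, and Lemma 2 gives $\max_i(e\T\xi_i)^2/(e\T Ce)\to0$. By bounded convergence this also holds in the joint probability. If $v$ is the direction of the longest $\xi_i$, the last ratio is at least $(e\T v)^2\max_i\|\xi_i\|^2/\rho_n^2$. In the original coordinates we have proved that
\begin{equation}\label{negl}
\max_i\omega_i=o_p(\rho_n^2),\qquad\mbox{where }\ \omega_i=\xi_i\T G_n^{-1}\xi_i,\quad\rho_n^2=\sum_{i\le n}\omega_i .
\end{equation}

{\it Step 2: $\rho_n^2$ has a nonrandom equivalent.} Let $r_n$ be a median of $\rho_n^2$, which is positive for large $n$, and fix $\eta>0$. By (\ref{negl}), with probability at least $1/2-o(1)$ the $\omega_i$ are all at most $\eta r_n$ and sum to at most $r_n$. The same is then true of any $n-1$ of them. Requiring the remaining one to exceed $\eta r_n$ gives $n$ disjoint events on which $\max\omega_i/\rho_n^2\ge\eta/(1+\eta)$. Hence $nP(\omega_1>\eta r_n)\to0$.

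This remains true for some sequence $\eta_n\to0$ in place of $\eta$. If $\mu_n$ is the mean of $\sum\omega_i1(\omega_i\le\eta_nr_n)$, its variance is at most $\eta_nr_n\mu_n$. So $\rho_n^2=\mu_n+o_p(\sqrt{r_n\mu_n})$. Taking medians gives $\mu_n/r_n\to1$, and thus $\rho_n^2/r_n\to1$ in probability.

{\it Step 3: doubling the sample.} Split a sample of size $2n$ into halves. The first relation in (\ref{stable}) gives $G_n^{-1/2}G_{2n}G_n^{-1/2}\to2I$. Hence $\rho_{2n}^2$ is $1+o(1)$ times the average of two copies of $\rho_n^2$, and $r_{2n}/r_n\to1$. Along $n=2^k$ we obtain $r_n=n^{o(1)}$ and $\|G_n\|=n^{1+o(1)}$. For each $\eta>0$, therefore,
$$\max_{i\le n}\|\xi_i\|^2\le\|G_n\|\rho_n^2\le n^{1+\eta}$$
with probability tending to one along this sequence. It follows that $P(\|\xi\|>x)=O(x^{-2/(1+\eta)})$, which proves the moment assertion.

Now $c\|X\|^2\le2\|X\|^2+\|X\|\|\xi\|$ is integrable by A1 and H\"older's inequality, so $G_n/n\to D$. The bound on $S$ in Step 1 becomes $\|S\|=O_p\{(\sum\|\xi_i\|^2)^{1/2}\}=o_p(n)$. Hence $E\xi=0$. \done

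With these moments the linearization can be made accurate in the norm of $C$.

{\bf Lemma 5.} {\it Assume A1, A2, $E\xi=0$ and $E\|\xi\|^r<\infty$ for $0<r<2$. Then $D$ is finite and positive definite, (\ref{fit}) holds, and}
\begin{equation}\label{lin}
nC^{-1/2}D\theta=C^{-1/2}S+o_p(1),\qquad nC^{-1/2}D\hat\Sigma DC^{-1/2}=I+o_p(1).
\end{equation}

{\it Proof.} We may assume $q\le4$. By the H\"older bound just used, $c\|X\|^2$ has a moment of order above one. So $D$ is finite, and it is positive definite by A2. The Marcinkiewicz--Zygmund law gives $J/n=D+O_p(n^{-\gamma})$ for some $\gamma>0$. It also gives $\|S\|=O_p(n^{1/2+\eta})$ and $\|C\|=O_p(n^{1+\eta})$ for every $\eta>0$. Truncation of the $\xi_i$ and A2 give $\|C^{-1}\|=O_p(1/n)$. Finally, $(\sum\|X_i\|^4)^{1/4}\le(\sum\|X_i\|^q)^{1/q}=O_p(n^{1/q})$.

Let $\lambda$ be the smallest eigenvalue of $D$ and $r_*=8\|S\|/(n\lambda)$. Then $r_*\max\|X_i\|=o_p(1)$. By (\ref{elem}), with probability tending to one the Hessian of (\ref{crit}) is at least $n\lambda I/2$ on the ball $\|\beta-\beta_0\|\le r_*$. On its boundary the criterion exceeds its value at $\beta_0$ by at least $n\lambda r_*^2/4-\|S\|r_*=\|S\|r_*$. Convexity gives $\|\theta\|\le r_*$, which also holds if $S=0$. After decreasing $\gamma$,
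$$\tau_n\le\Big(\sum t_i^4\Big)^{1/4}=O_p(n^{-\gamma}),\qquad\hat D=D+O_p(n^{-\gamma}).$$

Next, $\sum c_i^2X_iX_i\T=C+4\sum X_iX_i\T\le O_p(1)C$, and $\hat J\theta-S=\sum X_i(t_i\hat c_i+\hat d_i-d_i)$. By (\ref{elem}) and the Cauchy--Schwarz inequality, uniformly in $b$,
$$\{b\T(\hat J\theta-S)\}^2\le O_p\Big(\sum t_i^4\Big)b\T Cb,\qquad\sum\{b\T(\hat\xi_i-\xi_i)\}^2\le O_p(\tau_n^2)\,b\T Cb .$$
Thus $C^{-1/2}\hat J\theta=C^{-1/2}S+o_p(1)$ and $C^{-1/2}\hat CC^{-1/2}=I+o_p(1)$. Put $\Gamma=C^{-1/2}D\hat D^{-1}C^{1/2}$. The left sides in (\ref{lin}) equal $\Gamma C^{-1/2}\hat J\theta$ and $\Gamma C^{-1/2}\hat CC^{-1/2}\Gamma\T$. Since $\Gamma=I+O_p(n^{\eta-\gamma})$ and $\|C^{-1/2}S\|=O_p(n^\eta)$, any $\eta<\gamma/2$ gives (\ref{lin}). \done

{\it Proof of Theorem 1.} Assume (i). Lemmas 1(a) and 5 give (\ref{fit}) and
$$nB_n^{-1/2}D\theta\to N(0,I),\qquad nB_n^{-1/2}D\hat\Sigma DB_n^{-1/2}=I+o_p(1).$$
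Take $\Sigma_n=D^{-1}B_nD^{-1}/n$. Then $\sqrt nB_n^{-1/2}D\Sigma_n^{1/2}$ is a nonrandom orthogonal matrix, and (ii) follows.

Under (ii), $T_n(a_n)\to N(0,1)$ for every nonrandom sequence $a_n\ne0$. To see this, pass to subsequences along which the direction of $\Sigma_n^{1/2}a_n$ converges. This gives (iii).

Assume (iii). Lemmas 3 and 4 show that $E\xi=0$ and that Lemma 5 applies. Taking inner products with $C^{1/2}b$ in (\ref{lin}) gives
$$T_n(Db)=\{1+o_p(1)\}T_n^0(b)+o_p(1)$$
uniformly in $b\ne0$. So $T_n^0(b_n)$ is dominated for every nonrandom sequence $b_n\neq0$. By Lemmas 2 and 1(b), $\xi$ has Property L. \done

\subsection{Hypothesis testing}

Let $H$ be a $p\times k$ matrix of rank $k$. Under the null hypothesis, the Wald statistic for the value of $H\T\beta$ is
$$W_n(H)=n\,\theta\T H(H\T\hat\Sigma H)^{-1}H\T\theta .$$
Chen et al.\ (2013) use the following moment condition to prove consistency.

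Condition C1. $E\{c\exp(\delta\|X\|)\}<\infty$ for some $\delta>0$.

Under this condition, neither (\ref{fit}) nor uniformity over hypotheses has to be included in the converse.

{\bf Theorem 2.} {\it Under Conditions C1 and A2, $W_n(H)\to\chi_k^2$ in distribution for every $k\le p$ and every fixed $p\times k$ matrix $H$ of rank $k$ if and only if $\xi$ has Property L and $E\xi=0$.}

The last step of the proof uses the theorem of Wang \& Zhou (2026). It states that, for independent copies of a $p$-vector not concentrated on a hyperplane, Hotelling's statistic at location zero tends to $\chi_p^2$ if and only if the vector is centered and in the generalized domain of attraction of the normal law.

{\it Proof.} Condition C1 implies A1, so sufficiency follows from Theorem 1(ii). For necessity, put $W=W_n(I)=\theta\T\hat J\hat C^{-1}\hat J\theta$ and $\hat c_*=\max\hat c_i$. Since $\hat C\le\hat c_*\hat J$,
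$$\sum\hat c_it_i^2\le\hat c_*W .$$
In particular, $t_i^2\le W$ at the index that attains $\hat c_*$. As $Ec<\infty$ and $W$ is tight, $\hat c_*\le e^{\sqrt W}\max c_i=o_p(n)$. The same display and $\hat c_i\ge2$ now give $\sum t_i^2=o_p(n)$, so $\theta=o_p(1)$.

Take $G_n=nD$. The first two relations in (\ref{stable}) hold because $c\|X\|^2$ is integrable. The sum in the third is at most $K\|\theta\|n^{-1}\sum c_i\|X_i\|^3e^{\|\theta\|\|X_i\|}$, which is $o_p(1)$ by C1. Since $T_n(G_n^{1/2}e)^2=W_n(D^{1/2}e)$, Lemma 4 applies, and then so does Lemma 5. By (\ref{lin}), $Q=S\T C^{-1}S\to\chi_p^2$. Hotelling's statistic for the $\xi_i$ is $(n-1)Q/(n-Q)$ and has the same limit. By A2 and $E\xi=0$, $\xi$ is not concentrated on a hyperplane. The theorem of Wang \& Zhou and the criterion of Hahn \& Klass give Property L. \done

\section{Discrete covariates}

In one-sample problems, group comparisons and factorial designs, $X$ takes finitely many values. Here coverage alone implies consistency, whatever the error distribution. An outlier $M$ times as large as the other errors combined moves the fit by an amount of order $\log M$, while the standard errors stay bounded. Normal tails therefore force such outliers to be very rare.

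{\bf Theorem 3.} {\it Suppose that $X$ takes finitely many values and that A2 holds. Then (\ref{cover}) holds if and only if $\xi$ has Property L and $E\xi=0$.}

{\it Proof.} By Theorem 1 it is enough to derive (\ref{fit}) from (\ref{cover}).

{\it Step 1: bounded standard errors.} By Cramer's rule and the Cauchy--Binet formula, a weighted least squares coefficient $\hat J^{-1}\sum\hat c_iX_iz_i$ is a convex combination of the exact fits to nonsingular sets of $p$ observations. This is Jacobi's formula; see Ben-Tal \& Teboulle (1990). Only finitely many $p\times p$ design matrices can occur, so the coefficient is bounded uniformly over $|z_i|\le1$. Choosing the signs of the $z_i$ for each coordinate in turn gives
\begin{equation}\label{jac}
\sum_i\hat c_i\|\hat J^{-1}X_i\|\le K .
\end{equation}
Since $\tr\hat\Sigma/n=\sum\hat d_i^{\,2}\|\hat J^{-1}X_i\|^2$, it follows that, with $e_j$ the coordinate vectors,
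\begin{equation}\label{se}
\tau_n^2\le K\max_jT_n(e_j)^2\ \max_i\hat c_i\|\hat J^{-1}X_i\| .
\end{equation}
By (\ref{cover}) and (\ref{jac}), therefore,
\begin{equation}\label{gauss}
\limsup_nP(\tau_n\ge x)\le p\exp(-x^2/K),\qquad x>0 .
\end{equation}

{\it Step 2: outliers are rare.} Fix $b\ne0$, scaled so that $|b\T X|\le1$, and let $\omega_i=c_i|b\T X_i|$. The estimating equation gives $|b\T\hat\xi_i|\le\sum_{j\ne i}|b\T\hat\xi_j|$. Using $\hat c_i-2\le|\hat d_i|\le\hat c_i$ and (\ref{elem}), we obtain
\begin{equation}\label{bal}
\omega_i\le e^{2\tau_n}\Big(2+\sum_{j\ne i}\omega_j\Big).
\end{equation}
Let $m(x)=E\min(\omega_1,x)$ and fix $M>2$. For large $x$, put $y=x/M$ and $n=\lfloor y/\{4m(y)\}\rfloor$. Then $n\to\infty$ with $x$, and $n\ge x/\{8Mm(x)\}$. Any $n-1$ of the $\omega_j$ sum to less than $y$ with probability at least $3/4$. So with probability at least $(3/4)nP(\omega_1>x)$, one of them exceeds $x$ and the others sum to less than $y$. On this event (\ref{bal}) gives $e^{2\tau_n}\ge M/2$. By (\ref{gauss}),
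$$\limsup_{x\to\infty}\frac{xP(\omega_1>x)}{m(x)}\le KM\exp\{-\log^2(M/2)/K\}.$$
Letting $M\to\infty$ shows that $\sqrt{\omega_1}$ has Property L. Hence $\max\omega_i=o_p(\sum\omega_i)$ by Lemma 1(a). Because $\tau_n=O_p(1)$ and $b\T X$ takes finitely many values,
\begin{equation}\label{off}
\max_{i:\,b\T X_i\ne0}\hat c_i=o_p\Big(\sum_{i:\,b\T X_i\ne0}\hat c_i\Big).
\end{equation}

{\it Step 3: the standard errors vanish.} Let $x_1,\dots,x_N$ be the nonzero values of $X$, and $w_j=\sum_{i:X_i=x_j}\hat c_i$. With probability tending to one all $w_j$ are positive, and (\ref{jac}) gives $\|\hat J^{-1}x_j\|\le K/w_j$. Let $\mu_j$ be the largest number for which $x_j$ lies in the span of $\{x_l:w_l\ge\mu_j\}$. There are finitely many possible spanning sets, so $\|\hat J^{-1}x_j\|\le K/\mu_j$.

By maximality, $x_j$ is not in the span of $\{x_l:w_l>\mu_j\}$. Some $b$ from a fixed finite list is thus orthogonal to that span and has $b\T x_j\ne0$. For this $b$ the sum in (\ref{off}) is at most $N\mu_j$. Hence $\max_{i:X_i=x_j}\hat c_i=o_p(\mu_j)$ for each $j$, and $\max_i\hat c_i\|\hat J^{-1}X_i\|=o_p(1)$. Now (\ref{se}) gives (\ref{fit}). \done

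\section{Examples}

\subsection{Homogeneous errors}

Suppose that A1 and A2 hold, that the model has an intercept and that $\epsilon$ is independent of $X$. Then statement (i) of Theorem 1 is equivalent to
\begin{equation}\label{hom}
Ed=0,\qquad x^2P(|d|>x)=o\{E\min(d^2,x^2)\}\quad\mbox{as }x\to\infty .
\end{equation}
For necessity, take $b$ along the intercept. For sufficiency, fix $\eta>0$. By (\ref{hom}) there is $\delta>0$ such that $P(|\lambda d|>1)\le\eta E\min(\lambda^2d^2,1)$ whenever $|\lambda|\le\delta$. Conditioning on $X$ gives
$$P(|b\T\xi|>1)\le\eta g(b)+P(|b\T X|>\delta).$$
The last term is $o(\|b\|^2)$ and hence $o\{g(b)\}$.

For instance, the log-logistic errors used in survival analysis have $P(\epsilon>x)=1/(1+x^\kappa)$, and $1/\epsilon$ has the same law as $\epsilon$. They satisfy (\ref{hom}) exactly when $\kappa\ge2$. At $\kappa=2$ the score has infinite variance, yet the unmodified plug-in intervals are valid. At $\kappa=1$, in the model with only an intercept, $\theta=\frac12\log(\sum\epsilon_i/\sum\epsilon_i^{-1})$. Both sums are equivalent to $n\log n$ in probability. The estimator is thus consistent although the expected criterion is infinite, and Theorem 1 shows that its intervals are not valid.

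\subsection{Covariates with only two moments}

This example shows that A1 cannot be weakened to $E\|X\|^2<\infty$. Take $p=1$, with no intercept. With probability $1/2$, let $X=1$ and let $d$ be symmetric with $P(|d|>x)\sim x^{-2}(\log x)^7$. Otherwise let $\epsilon=1$ and $X>0$, with $P(X>x)\sim(x\log x)^{-2}$. Then $EX^2<\infty$, and both A2 and (i) hold. Indeed $S/\{\sqrt n(\log n)^4\}$ has a nondegenerate normal limit, and $C=O_p(S^2)$. We show that $|T_n(1)|\to\infty$ in probability, so that coverage tends to zero.

Write $\sum_1$ and $\sum_2$ for sums over the two types of observation. The estimating equation is
$$\textstyle\sum_1d_i(\theta)=F\equiv\sum_22X_i\sinh(X_i\theta).$$
By monotonicity $\theta$ has the sign of $S$, and $|F|\le|S|$. The largest $X_i$ is of exact order $\sqrt n/\log n$ in probability, so its term alone forces $|\theta|=O_p(n^{-1/2}\log n\log\log n)$. Hence $n\theta=o_p(|S|)$, and (\ref{elem}) gives $F=S\{1+o_p(1)\}$.

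For fixed $M$, the terms with $|t_i|\le M$ contribute $O_p(n|\theta|)=o_p(|S|)$ to $F$. Therefore
$$\textstyle\hat J|\theta|\ge\sum_22X_i|t_i|\cosh t_i\ge M|S|\{1-o_p(1)\}.$$
On the other hand, $\hat C\le e^{2|\theta|}(C+4n)+F^2=O_p(S^2)$. Since $M$ is arbitrary, $|T_n(1)|=\hat J|\theta|/\hat C^{1/2}\to\infty$. In this example the self-normalized score is asymptotically standard normal while the studentized estimator diverges.

\section{Concluding remarks}

For a nondegenerate score and covariates with more than two moments, Theorem 1 identifies all error laws for which LPRE has uniformly consistent fitted values and valid plug-in intervals. The class is larger than the finite variance class, but each member has a score with every moment of order below two. Heavier tails call for another criterion or another calibration.

Two questions are left open. The first is whether (\ref{fit}) can be deleted from statement (iii) for every design, as Theorem 3 does for designs with finite support. The second is the exact condition when the covariates have only two moments. Section 4.2 shows that such a condition cannot be expressed through the law of the score alone.

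\section*{References}
{\small
\begin{description}
\item Ben-Tal, A., and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. \textit{Linear Algebra Appl.} \textbf{139}, 165--170.

\item Chen, K., Guo, S., Lin, Y., and Ying, Z. (2010). Least absolute relative error estimation. \textit{J. Am. Statist. Assoc.} \textbf{105}, 1104--1112.

\item Chen, K., Lin, Y., Wang, Z., and Ying, Z. (2013). Least product relative error estimation. arXiv:1309.0220. Published in \textit{J. Multivariate Anal.} \textbf{144} (2016), 91--98.

\item Gin\'e, E., and G\"otze, F. (2004). On standard normal convergence of the multivariate Student $t$-statistic for symmetric random vectors. \textit{Electron. Commun. Probab.} \textbf{9}, 162--171.

\item Gin\'e, E., G\"otze, F., and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \textit{Ann. Probab.} \textbf{25}, 1514--1531.

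\item Hahn, M. G., and Klass, M. J. (1980). Matrix normalization of sums of random vectors in the domain of attraction of the multivariate normal. \textit{Ann. Probab.} \textbf{8}, 262--280.

\item Hjort, N. L., and Pollard, D. (1993). Asymptotics for minimisers of convex processes. \textit{Technical report}, arXiv:1107.3806.

\item Li, X., Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

\item Maller, R. A. (1993). Quadratic negligibility and the asymptotic normality of operator normed sums. \textit{J. Multivariate Anal.} \textbf{44}, 191--219.

\item Niemiro, W. (1992). Asymptotics for $M$-estimators defined by convex minimization. \textit{Ann. Statist.} \textbf{20}, 1514--1533.

\item Park, H., and Stefanski, L. A. (1998). Relative-error prediction. \textit{Statist. Probab. Letters} \textbf{40}, 227--236.

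\item Vu, H. T. V., Maller, R. A., and Klass, M. J. (1996). On the studentisation of random vectors. \textit{J. Multivariate Anal.} \textbf{57}, 142--155.

\item Wang, S., and Zhou, W. (2026). Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977.

\item Wang, T., Zhang, H., and Sun, L. (2022). Renewable learning for multiplicative regression with streaming datasets. arXiv:2210.05149.
\end{description}
}

\end{document}
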